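# Minimax Estimation of the Exponents in Sparse Weak Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the weak factor model of Uematsu and Yamagata (2019), the $k$th factor loads on $N^{\alpha_k}$ of $N$ series. We ask how accurately any method can estimate $\alpha_k$ when their minimum-signal condition is replaced by a margin condition that allows small loadings. The loadings are bounded and orthogonal, with separated eigenvalues. The factors and errors are independent sub-Gaussian linear processes, and the factors have a nonsingular spectral density. Let $T\asymp N^\tau$ and $N^{\alpha_k}\asymp N^{a_k}$, with arbitrary $\tau>0$ and $0<a_k\le 1$. In the leading case, where small loadings are no more frequent than under a bounded density, the minimax rate is $N^{-2a_k/3}/\log N$ if $\tau>4a_k/3$, and $(T\log N)^{-1/2}$ if $2a_k-1<\tau\le 4a_k/3$. If $\tau<2a_k-1$ and the $a_j$ are distinct, it is $T^{-1/2}(\log N)^{-3/2}$. The first rate reflects a failure of identification that no length of sample can repair. The last is attained by a new estimator, based on a one-sided band-pass filter, that counts loadings too small to be selected. It does not estimate the distribution or the dependence of the errors.

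**Keywords.** Approximate factor models, Factor strength, Minimax lower bound, Margin condition, Sparsity estimation, Deconvolution.

## 1 Introduction

Large panels in finance and macroeconomics are commonly described by the approximate factor model of Chamberlain and Rothschild (1983),

$$x_t=Bf_t+e_t,\qquad t=1,\dots,T, \tag{1}$$

where $x_t\in\mathbb R^N$, $f_t\in\mathbb R^r$, and the covariance matrix of $e_t$ has bounded eigenvalues. Uematsu and Yamagata (2019), hereafter UY, let the $k$th column of $B$ have $N_k=N^{\alpha_k}$ nonzero entries. They estimate $\alpha_k$ by counting the loadings selected by their adaptive WF-SOFAR estimator. Their Corollary 4 states that $\mathbb P(\hat\alpha_k=\alpha_k)\to1$.

That corollary has two kinds of conditions. With $T=N^\tau$, their conditions (9) and (10) require $1-\alpha_r<\tau<2\alpha_r$ and $\alpha_r>3\alpha_1/4$. Their beta-min condition (17) requires every nonzero loading to be at least of order $N^{1/2}/N_r$. The latter fails when the nonzero loadings come from a density that is positive at zero, as in their simulations, because the smallest is then of order $1/N_k$.

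Consistency alone is a weak requirement here. The $k$th population eigenvalue already determines $\alpha_k$ up to $O(1/\log N)$. But $1/\log N\approx0.16$ in UY's stock return application, which interprets movements of about $0.1$. The relevant question is how far below $1/\log N$ the error can be pushed.

We answer this question under a margin condition: the fraction of nonzero loadings smaller than $u$ is $O(u^\gamma)$ for some $\gamma\ge1$. There are three findings.

First, *the exponent is only partially identified*. When $\gamma<2$, two models can generate exactly the same distribution of the data while their counts $N_k$ differ by order $N_k^{(2-\gamma)/(2+\gamma)}$. For every $\gamma\neq2$ we determine when the exact recovery in UY's corollary is possible.

Second, *the restrictions on the dimensions are unnecessary*. A screened and thresholded principal component (PC) estimator converges at a polynomial rate for every $\tau>0$ and all positive exponents. It attains our lower bound when $N_kT^{-\gamma/2}$ is polynomially smaller than $N^{1/2}$.

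Third, *above this boundary, counting is easier than selecting*. When the factors have distinct strengths, the optimal error in the count is smaller than the unavoidable number of selection errors by the factor $(\log N)^\gamma$. To attain it we must count loadings whose $t$-ratios tend to zero, although the factors are latent and the errors have unknown distribution and unknown serial and cross-sectional dependence. Our device is to keep only a narrow band of positive frequencies. The regression errors then become complex variables whose low-order moments nearly vanish, by stationarity alone.

Several papers estimate factor strength. Bailey et al. (2016) estimate the largest exponent, and Bailey et al. (2021) count significant loadings, mainly for observed factors. Uematsu and Yamagata (2023) is the published version of UY; our references to numbered statements are to the 2019 version. Wei and Zhang (2024) threshold PC loadings, assuming that $\alpha_r>1/2$ and that nonzero loadings are bounded away from zero. Chen and Lam (2024) give rates for a different functional, the logarithm of the squared norm of a loading vector. We know of no earlier minimax theory for the exponent defined by the count.

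The closest results concern the Gaussian sequence model. Jin (2008) and Cai and Jin (2010) estimate the proportion of nonzero means by Fourier methods. Carpentier and Verzelen (2019) obtain sharp bounds for the number of nonzero means, including a transition at $N^{1/2}$. The logarithms in our rates have the same origin as theirs. Their Fourier statistics divide by a Gaussian characteristic function, which is not available here.

We also borrow several techniques. Two of our lower bounds adapt sparse mixtures (Ingster, 1997) and moment matching (Lepski et al., 1999). The third resembles the radius of nonidentifiability in Agarwal et al. (2012). Screening before PC estimation goes back to Johnstone and Lu (2009). Stefanski (1989) used complex variables to cancel Gaussian error of known variance, and the circularity of stationary narrow-band signals is known in signal processing (Picinbono, 1994; Amblard et al., 1996). What we add is a quantitative form of this cancellation, valid for a dependent panel and for regression weights estimated from the same data.

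Section 2 defines the problem and Section 3 the estimators. Section 4 gives the results, and Section 5 concludes. The proofs are in Appendices A and B.

### 1.1 Notational remarks

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_1$ for the $\ell_1$-norm, $\|\cdot\|_{\max}$ for the largest absolute entry, and $\|\cdot\|_0$ for the number of nonzero entries. A prime denotes transposition *without* conjugation, and $\mathrm i=\sqrt{-1}$. The symbols $\circ$ and $\triangle$ denote the Hadamard product and the symmetric difference. Throughout,

$$L=\log N,\qquad \lambda=(L/T)^{1/2}.$$

The constants $c$ and $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the fixed parameters of the model class and on tuning constants. The abbreviation w.h.p. means "with probability tending to one, uniformly over the model class". We always take $N$ sufficiently large.

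## 2 Weak Factor Models

Write (1) as $X=FB'+E$, where $X$ is $T\times N$. The columns of $X$, $F$ and $E$ are $x_{(i)}$, $f_{(j)}$ and $e_{(i)}$. The $k$th column of $B$ is $b_k$, and its $i$th row is $\beta_i'$. The parameter of interest is

$$\alpha_k=\frac{\log N_k}{\log N},\qquad N_k=\|b_k\|_0 .$$

Fix $r\ge1$, $\tau>0$, $\gamma\ge1$, $K\ge4r$ and $1\ge a_1\ge\dots\ge a_r>0$. Let $T=\lceil N^\tau\rceil$ and $n_k=N^{a_k}$, with $n_{r+1}=0$. We consider models with $N_k\asymp n_k$, so the nominal strength $a_k$ determines $\alpha_k$ only up to $O(1/L)$. Define

$$\rho_k^{+}=n_k^{-2\gamma/(\gamma+2)}+(L/T)^{\gamma/2},\qquad \rho_k^{-}=n_k^{-2\gamma/(\gamma+2)}+(TL)^{-\gamma/2},$$

and set

$$\rho_k=\begin{cases}\rho_k^+&\text{if }2a_k<1+\gamma\tau,\\ \rho_k^-&\text{if }2a_k\ge1+\gamma\tau.\end{cases} \tag{2}$$

Finally, let $U_k=\bigcup_{j\ge k}\operatorname{supp}(b_j)$ be the set of series affected by factor $k$ or a later one. Then $|U_k|\lesssim n_k$ and $U_{r+1}=\emptyset$.

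## 3 Estimation

### 3.1 Screened PC estimation

Start from $M_1=X'X/T$. For $k=1,\dots,r$, given a constant $C_k$, define

$$S_k=\Big\{i:\ \sum_{j=1}^N\big(|(M_k)_{ij}|-C_k\lambda\big)_+^2>C_k^2\Big\}.$$

Let $\hat s_k^2$ be the largest eigenvalue of the $S_k\times S_k$ submatrix of $M_k$. Let $v_k$ be a corresponding eigenvector of length $1/\hat s_k$, padded with zeros. Put

$$\hat b_k=M_kv_k,\qquad M_{k+1}=M_k-\hat b_k\hat b_k'.$$

If any step here or below is undefined, the estimate is set to zero.

### 3.2 Thresholding estimation of the exponents

Given a constant $C_0$, let

$$\widehat{\mathcal S}_k=\big\{i:|\hat b_{ik}|>C_0\lambda+\hat s_k^{-4/(\gamma+2)}\big\},\qquad \hat\alpha_k=\frac{\log|\widehat{\mathcal S}_k|}{L}.$$

The second term of the threshold guards against spurious loadings caused by cross-sectionally correlated errors.

### 3.3 One-sided filter estimation of the exponents

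Fix an integer $J>2+1/\tau$ and a constant $\kappa\in(0,1]$.

*Filter.* Let $D=\lfloor T/4\rfloor$, and let $Q$ be the probability density on the circle proportional to $\cos^{2D}(\theta/2)$. Define

$$H(\theta)=\int_{2/J}^{4/J}Q(\theta-u)\,du=\sum_{|s|\le D}h_se^{-\mathrm is\theta}.$$

The mass of $Q$ outside a fixed neighborhood of zero is exponentially small in $T$, and $|h_s|\le1/\max(1,|s|)$. Hence, with $I=[1/J,5/J]$,

$$0\le H\le1,\quad H\le e^{-cT}\text{ off }I,\quad H\ge\tfrac12\text{ on }\big[\tfrac5{2J},\tfrac7{2J}\big],\quad \sum_s|h_s|\lesssim L. \tag{3}$$

Put $\tilde x_t=\sum_sh_sx_{t-s}$ for $D<t\le T-D$. The filtered data satisfy $\tilde X=\tilde FB'+\tilde E$, and filtering does not increase Euclidean norms.

*Regression.* Fix $k$, and let $q$ be the largest $j$ with $\hat s_j^2>N^{1/2}$. For $m\ge k$, let $\hat w_m\in\mathbb C^{T-2D}$ be the minimum-norm solution of

$$w'\tilde Xv_j=1\{j=k\},\qquad j=1,\dots,m. \tag{4}$$

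Thus $\hat w_m'\tilde x_{(i)}$ is the $k$th coefficient in the complex least squares regression of series $i$ on $m$ estimated factors. Let $m(i)$ be the largest $j\in\{k+1,\dots,q\}$ with $i\in S_j$, and let $m(i)=k$ if there is none.

*Counting.* Choose a real, even, infinitely differentiable function $\chi$ with compact support in $(-1,1)$, integral one, and vanishing moments of orders $1,\dots,J-1$. Let

$$\psi(z)=\int e^{\mathrm isz}\chi(s)\,ds,\qquad z\in\mathbb C.$$

Let $\psi_\kappa(z)$ be the value of $\psi$ after the imaginary part of $z$ is clipped to $[-\kappa L,\kappa L]$. With $\omega=\kappa^2(TL)^{1/2}$, define

$$\tilde N_k=N-\operatorname{Re}\sum_{i=1}^N\psi_\kappa\big(\omega\,\hat w_{m(i)}'\tilde x_{(i)}\big),\qquad \tilde\alpha_k=\frac{\log\tilde N_k}{L}. \tag{5}$$

The motivation is that $\psi(\omega b)$ equals one at $b=0$ and is small for $|b|\gg1/\omega$. The regression error, of order $T^{-1/2}$, exceeds $1/\omega$. We show that its effect on the sum nevertheless cancels.

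## 4 Theory

A centered variable $Y$ is $\operatorname{subG}(K)$ if $\mathbb Ee^{sY}\le e^{Ks^2/2}$ for all real $s$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

**Assumption 1** (Latent factors). We have $f_t=\sum_{\ell\ge0}\Psi_\ell\zeta_{t-\ell}$, where the $\zeta_{tj}$ are i.i.d. $\operatorname{subG}(K)$ with variance one, $\sum_\ell\Psi_\ell\Psi_\ell'=I_r$ and $\sum_\ell\|\Psi_\ell\|_2\le K$. The singular values of $\Psi(\theta)=\sum_\ell\Psi_\ell e^{-\mathrm i\ell\theta}$ are at least $1/K$ for all $\theta$.

**Assumption 2** (Factor loadings). We have $\|B\|_{\max}\le K$, $n_k/K\le N_k\le Kn_k$, and $B'B=\operatorname{diag}(s_1^2,\dots,s_r^2)$ with $s_k^2\ge(1+1/K)s_{k+1}^2$.

**Assumption 3** (Idiosyncratic errors). We have $e_t=\sum_{\ell\ge0}\Phi_\ell\varepsilon_{t-\ell}$, where $\sum_\ell\|\Phi_\ell\|_2\le K$ and the $\varepsilon_{ti}$ are i.i.d. $\operatorname{subG}(K)$ and independent of $\{\zeta_t\}$.

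**Assumption 4** (Margin). For all $k$ and $u>0$, $\#\{i:0<|b_{ik}|\le u\}\le KN_ku^\gamma$.

Assumptions 1–3 follow UY. We state explicitly the boundedness, summability and independence used in their proofs. The bound on the singular values of $\Psi(\theta)$ is additional and is needed only for Theorem 3.

Assumption 4 is in the style of Mammen and Tsybakov (1999). For independent draws from a bounded density, it holds with $\gamma=1$ with probability $1-O(1/K)$ (Daniels, 1945). It implies that half of the nonzero loadings exceed $(2K)^{-1/\gamma}$ in absolute value, so $s_k^2\asymp n_k$.

**Lemma 1.** *Under Assumptions 1–3, the following hold w.h.p., where $\Sigma_e=\mathbb Ee_te_t'$.*

*(a) The matrices $M_1-BB'-\Sigma_e$, $F'F/T-I_r$ and $E'F/T$ have entries $O(\lambda)$, and $\|F\|_{\max}\lesssim L^{1/2}$.*

*(b) $\|E\|_2\lesssim T^{1/2}+N^{1/2}$. The submatrix of $E$ with columns in $U_j$ has norm $O(T^{1/2}+n_j^{1/2})$.*

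*(c) $\|F'Ey\|_2/T\lesssim\lambda\|y\|_2$ for any given bounded number of deterministic vectors $y$.*

### 4.1 Lower bound for the exponents

**Theorem 1.** *Suppose that $n_k\rho_k\to\infty$, which always holds if $\gamma<2$. Then there is $c>0$ such that*

$$\liminf_{N\to\infty}\ \inf_{\check\alpha}\ \sup_{\mathcal P}\ \mathbb P\big(|\check\alpha-\alpha_k|\ge c\rho_k/L\big)\ge\tfrac12,$$

*where the infimum is over all estimators. The bound holds already for Gaussian, serially independent data.*

**Remark 1.** The first term of $\rho_k$ comes from two models with identical distributions for every $T$. The example uses an error covariance matrix with eigenvalues in $[1/2,3/2]$ and unbounded absolute row sums. Such matrices are allowed by Chamberlain and Rothschild (1983) and by UY, but not by assumptions that bound the row sums. The second term of $\rho_k$ needs only i.i.d. standard normal errors.

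### 4.2 Error bound for the thresholding estimator

**Theorem 2.** *Suppose that Assumptions 1–4 hold. For suitably large constants $C_0,\dots,C_r$, w.h.p. and for all $k$,*

$$|\widehat{\mathcal S}_k\triangle\operatorname{supp}(b_k)|\lesssim n_k\rho_k^+,\qquad |\hat\alpha_k-\alpha_k|\lesssim\rho_k^+/L.$$

The theorem places no restriction on $\tau$, $a_r$ or $a_1-a_r$. The rate for one factor does not depend on the strengths of the others. Together with Theorem 1, it shows how far UY's Corollary 4 can be extended.

**Corollary 1.** *Let $\gamma\ne2$. An estimator that equals $\alpha_k$ w.h.p. over $\mathcal P$ exists if and only if $\gamma>2$ and $\gamma\tau>2a_k$.*

### 4.3 Error bound for the one-sided filter estimator

The next lemma is the reason why (5) needs no estimate of the error distribution.

**Lemma 2.** *Under Assumption 3, for all deterministic $w\in\mathbb C^{T-2D}$ and $y\in\mathbb C^N$,*

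$$\mathbb E\Big|\sum_{i=1}^Ny_i\big(e^{w'\tilde e_{(i)}}-1\big)\Big|^2\le C\|y\|_{\max}^2\,e^{C\|w\|_2^2}\Big\{N+N^2\big(L\|w\|_{\max}\big)^{2J-4}\Big\}.$$

**Theorem 3.** *Suppose that Assumptions 1–4 hold, that $a_1>\dots>a_r$, and that $2a_k>1+\gamma\tau$. Take $C_1,\dots,C_r$ as in Theorem 2, $J$ sufficiently large, and then $\kappa$ sufficiently small. Then w.h.p.*

$$|\tilde N_k-N_k|\lesssim n_k(TL)^{-\gamma/2},\qquad|\tilde\alpha_k-\alpha_k|\lesssim\rho_k^-/L.$$

**Corollary 2.** *Suppose that $n_k\rho_k\to\infty$. The minimax rate in probability for $\alpha_k$ over $\mathcal P$ is $\rho_k/L$ if either $2a_k<1+\gamma\tau$, or $2a_k>1+\gamma\tau$ and the $a_j$ are distinct. In the remaining cases it lies between $\rho_k/L$ and $L^\gamma\rho_k/L$.*

For $\gamma=1$ the rates are as follows.

| Length of the panel | Minimax rate for $\alpha_k$ | Attained by |
|---|---|---|
| $\tau>4a_k/3$ | $N^{-2a_k/3}(\log N)^{-1}$ | $\hat\alpha_k$ |
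| $2a_k-1<\tau\le4a_k/3$ | $T^{-1/2}(\log N)^{-1/2}$ | $\hat\alpha_k$ |
| $\tau<2a_k-1$, distinct $a_j$ | $T^{-1/2}(\log N)^{-3/2}$ | $\tilde\alpha_k$ |

The last result shows that Theorem 3 cannot be obtained by bounding selection errors. It also shows that the theorem can fail when strengths are tied.

**Proposition 1.** *Suppose that $2a_k>1+\gamma\tau$.*

*(a) Every set estimator $\check{\mathcal S}$ satisfies $\sup_{\mathcal P}\mathbb E|\check{\mathcal S}\triangle\operatorname{supp}(b_k)|\gtrsim n_k(L/T)^{\gamma/2}$.*

*(b) If $r=k=2$ and $a_1=a_2$, every estimator satisfies $\sup_{\mathcal P}\mathbb P(|\check\alpha-\alpha_2|\ge cT^{-\gamma/2}/L)\ge1/4$.*

## 5 Conclusion

Under a margin condition, the exponents of a sparse weak factor model can be estimated at a polynomial rate whatever their positive values and whatever the polynomial growth rate of $T$. When $\gamma<2$, accuracy in long panels is limited by identification. In short panels with sufficiently strong factors of distinct strengths, the nonzero loadings can be counted more accurately than they can be selected.

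Some questions remain. On the boundary $2a_k=1+\gamma\tau$, and above it when strengths are tied, we have determined the rate only up to a logarithmic factor. Exact recovery at $\gamma=2$ is not fully characterized. Our tuning constants depend on the model class, and we have studied neither their data-driven choice nor finite sample performance.

# Appendix

Put $\delta_j=\lambda+n_j^{-1/2}$ and $\eta_j=\lambda+n_j^{-1}$, so that $\delta_j^2\lesssim\eta_j$. A quantity is *negligible* if it is $O(\lambda N^{-c_0})$, where $c_0>0$ is a sufficiently small constant depending only on $(a_1,\dots,a_r,\tau)$.

The conditions of Theorem 3 imply $\tau<a_k\le 1$. Under those conditions, whenever $a_j\ge1/2$, we have $\eta_j\lesssim\lambda$ and $\delta_j^2$ is negligible. For the proof of that theorem, define the deterministic groups

$$G_k=\{1,\dots,N\}\setminus U_{k+1},\qquad G_m=U_m\setminus U_{m+1}\quad(m>k).$$

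Series in $G_m$ load only on the first $m$ factors. Let $w_m^0$ be the minimum-norm solution of $w'\tilde f_{(j)}=1\{j=k\}$, $j\le m$. It depends only on $F$, and

$$w_m^{0\prime}\tilde F\beta_i=b_{ik}\qquad(i\in G_m). \tag{A.1}$$

## A Proofs of the Main Results

**Proof of Lemma 1.** The matrices $F$ and $E$, viewed as vectors, are images of their innovations under linear maps of norm at most $K$. This gives the bound on $\|F\|_{\max}$ by a union bound. It also shows that $u'Ey$ is $\operatorname{subG}(C\|u\|_2^2\|y\|_2^2)$ for deterministic $u$ and $y$. A union bound over $1/4$-nets of the two unit spheres gives (b).

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that a vector $z$ with independent $\operatorname{subG}(K)$ entries satisfies

$$\mathbb P(|z'Az-\mathbb Ez'Az|>t)\le2\exp\{-c\min(t^2/\|A\|_{\mathrm F}^2,\ t/\|A\|_2)\},$$

where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. It extends to our infinite sums by truncation. Each entry of $X'X$ or $F'F$ is such a form, with $\|A\|_2\lesssim1$ and rank at most $T$. Taking $t=C(TL)^{1/2}$ gives the first two bounds in (a). Conditioning on $F$ gives the bound on $E'F$ and part (c). □

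**Proof of Theorem 1.** Let $f_t\sim N(0,I_r)$ and $e_t\sim N(0,I_N)$ be independent over time. Choose disjoint sets of sizes $\lceil n_j/(4r)\rceil$. Let $b_j$ equal $r+1-j$ on the $j$th set and zero elsewhere. Choose a further disjoint set $\mathcal A$ of size $\lfloor N/2\rfloor$.

We replace $b_k$ by $b_k+y$, where $y$ is supported on $\mathcal A$ and $\|y\|_{\max}=o(1)$. Call $y$ *admissible* if $\#\{i:0<|y_i|\le t\}\le n_kt^\gamma$ for all $t>0$. Then $\|y\|_0=o(n_k)$ and the model belongs to $\mathcal P$. Changing $\|y\|_0$ by $m$ changes $\alpha_k$ by order $m/(n_kL)$.

Let $\rho$ be the larger of the two terms of $\rho_k$, so that $n_k\rho\to\infty$. We construct two priors on the model such that:

- with probability $1-o(1)$, $y$ is admissible and the values of $\|y\|_0$ under the two priors lie in sets separated by $cn_k\rho$;
- the total variation distance between the two marginal laws of $X$ tends to zero.

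An estimator with error smaller than half the resulting gap in $\alpha_k$ would distinguish the priors, so the theorem follows.

*Case 1: $\rho=n_k^{-2\gamma/(\gamma+2)}$.* Let $u=cn_k^{-2/(\gamma+2)}$, and let $y$ have $\lfloor n_ku^\gamma\rfloor\asymp n_k\rho$ entries equal to $u$. This vector is admissible, and $\|y\|_2^2\le c^{\gamma+2}/n_k$. For small $c$, the matrix

$$\Omega=(b_k+y)(b_k+y)'-b_kb_k'$$

satisfies $\|\Omega\|_2\le2\|b_k\|_2\|y\|_2+\|y\|_2^2\le1/2$. The model with loading vector $b_k$ and error covariance $I_N+\Omega$ therefore belongs to $\mathcal P$. It gives exactly the same law of $X$ as the model with loading vector $b_k+y$ and error covariance $I_N$.

In the other two cases the errors are standard normal, and we reveal $F$, which can only increase the total variation distance. We may assume $\|f_{(k)}\|_2^2\le2T$, since this has probability $1-o(1)$. Given $F$, the statistics

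$$f_{(k)}'x_{(i)}/\|f_{(k)}\|_2\sim N(y_i\|f_{(k)}\|_2,1),\qquad i\in\mathcal A,$$

are independent and sufficient for $y$.

*Case 2: $\rho=\lambda^\gamma$ and $2a_k<1+\gamma\tau$.* Let $u=c\lambda$ and $p=n_ku^\gamma/N$. Under the first prior, $y=0$. Under the second, the $y_i$, $i\in\mathcal A$, independently equal $u$ with probability $p$ and zero otherwise. With probability $1-o(1)$, $\|y\|_0$ then lies between $n_ku^\gamma/4$ and $n_ku^\gamma$, so $y$ is admissible. The conditional chi-square divergence is at most

$$(1+p^2e^{2Tu^2})^N-1\le\exp\big(N^{2a_k-1-\gamma\tau+2c^2+o(1)}\big)-1.$$

This tends to zero for small $c$.

*Case 3: $\rho=(TL)^{-\gamma/2}$ and $2a_k\ge1+\gamma\tau$.* Put

$$u=\tfrac18(TL)^{-1/2},\quad p=\frac{n_ku^\gamma}{2N},\quad d=\lceil L\rceil,\quad W_j=\binom{2d}{d+j}\Big/\binom{2d}{d}\quad(|j|\le d).$$

Let $\Pi_0$ put mass $pW_j$ at $ju$ for even $j\ne0$, and let $\Pi_1$ do so for odd $j$. Each puts its remaining mass at zero. Since $\sum_j(-1)^jW_j=0$, the signed measure $\Pi_0-\Pi_1$ has mass $p(-1)^jW_j$ at $ju$ for every $|j|\le d$, including $j=0$. Draw the $y_i$, $i\in\mathcal A$, independently from $\Pi_0$ or from $\Pi_1$.

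Let $m=|\mathcal A|p\asymp n_k\rho$, so that $N^{1/3}\le m\le n_ku^\gamma/4$. The two means of $\|y\|_0$ differ by $m$, and the variances are at most $2dm=o(m^2)$. For $1\le j\le d$, the number of entries with $|y_i|=ju$ has mean and variance at most $2m$. By Chebyshev's inequality, all these numbers are at most $4m$ with probability $1-O(d/m)$. On that event $y$ is admissible, because $4m\lfloor t/u\rfloor\le n_kt^\gamma$ for $\gamma\ge1$.

Let $\varphi$ be the standard normal density and $h=u\|f_{(k)}\|_2$. For one series, the two mixture densities differ by a $2d$th central difference of $\varphi$ with step $h$, multiplied by a constant of modulus at most one. The $L^1$-norm of this difference is at most

$$h^{2d}\|\varphi^{(2d)}\|_{L^1}\le h^{2d}\{(2d)!\}^{1/2}\le(2dh^2)^d\le8^{-d}\le N^{-2}.$$

The first inequality follows from the Cauchy–Schwarz inequality and the norm of the Hermite polynomial. Summing over $\mathcal A$ bounds the conditional total variation distance by $1/N$. □

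**Proof of Theorem 2.** By Lemma 3(c), $\hat b_k=b_k+g_k+d_k$ with $\|g_k\|_2\lesssim n_k^{-1/2}$. Choose $C_0$ so that $\|d_k\|_{\max}\le C_0\lambda$. Put $u=\hat s_k^{-4/(\gamma+2)}\asymp n_k^{-2/(\gamma+2)}$.

A misclassified index must satisfy either $|g_{ik}|>u$ or $0<|b_{ik}|\le2(C_0\lambda+u)$. By Assumption 4, the number of such indices is at most a constant times

$$\frac1{n_ku^2}+n_k(\lambda+u)^\gamma\asymp n_k\rho_k^+ .$$

Since $N_k\asymp n_k$ and $\rho_k^+\to0$, taking logarithms gives the second claim. □

**Proof of Corollary 1.** If $\gamma>2$ and $\gamma\tau>2a_k$, then $n_k\rho_k^+\to0$. Theorem 2 then gives $\widehat{\mathcal S}_k=\operatorname{supp}(b_k)$ w.h.p. If $\gamma<2$ or $\gamma\tau\le2a_k$, then $n_k\rho_k\to\infty$ by (2), and Theorem 1 applies. □

**Proof of Lemma 2.** Put $u_t=\sum_{t'}w_{t'}h_{t'-t}$. Then

$$Y_i:=w'\tilde e_{(i)}=\sum_{s,j}A_{i,sj}\varepsilon_{sj},\qquad A_{i,sj}=\sum_\ell u_{s+\ell}(\Phi_\ell)_{ij}.$$

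Regard $A$ as a matrix with $N$ rows and with columns indexed by $(s,j)$. By (3), $\|A\|_2\le\nu:=K\|w\|_2$. Every column of $A$ has norm at most $K\|u\|_{\max}\le\mu:=CL\|w\|_{\max}$.

If $\mu$ exceeds a fixed small constant, the claim follows from the sub-Gaussian bound $\mathbb E|e^{Y_i}|^2\le e^{C\nu^2}$. We therefore assume that $\mu$ is small. On a fixed complex neighborhood of zero, Cauchy's estimates give

$$\Lambda(z):=\log\mathbb Ee^{z\varepsilon_{11}}=\sum_{m\ge2}\Lambda_mz^m,\qquad|\Lambda_m|\le C^m .$$

Thus $\mathbb Ee^{Y_i}=e^{g_i}$, where $g_i=\sum_{s,j}\Lambda(A_{i,sj})$ and $|g_i|\le C\nu^2$.

*Mean.* The Fourier series of $s\mapsto A_{i,sj}$ is

$$\sum_sA_{i,sj}e^{\mathrm is\theta}=H(\theta)\Big(\sum_tw_te^{\mathrm it\theta}\Big)\Big(\sum_\ell(\Phi_\ell)_{ij}e^{-\mathrm i\ell\theta}\Big).$$

Let $A^I_{i,sj}$ be the Fourier coefficients of this function multiplied by the indicator of $I$. By Parseval's identity and (3), row $i$ of $A^I$ has norm at most $\nu$ and lies within $\nu e^{-cT}$ of row $i$ of $A$.

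For $2\le m<J$, the sum $\sum_s(A^I_{i,sj})^m$ is proportional to the value at zero of the $m$-fold circular convolution of a bounded function supported on $I$. That convolution is continuous and is supported on $[m/J,5m/J]\subset(0,2\pi)$. The sum is therefore zero, and Hölder's inequality gives

$$\Big|\sum_{s,j}A_{i,sj}^m\Big|\le m\nu^me^{-cT}\qquad(2\le m<J).$$

The terms with $m\ge J$ contribute at most $C\nu^2\mu^{J-2}$ to $g_i$. Using $|e^g-1|\le|g|e^{|g|}$, we obtain

$$|\mathbb Ee^{Y_i}-1|\le Ce^{C\nu^2}(e^{-cT}+\mu^{J-2}). \tag{A.2}$$

*Variance.* Expanding $\Lambda(A_{i,sj}+\bar A_{l,sj})$ shows that the Hermitian covariance of $e^{Y_i}$ and $e^{Y_l}$ is $e^{g_i+\bar g_l}(e^{\Theta_{il}}-1)$, where

$$\Theta=\sum_{m,m'\ge1}\binom{m+m'}{m}\Lambda_{m+m'}A^{\circ m}(\bar A^{\circ m'})'.$$

By the Cauchy–Schwarz inequality, $\|P\circ R\|_2$ is at most the largest row norm of $P$ times the largest column norm of $R$. Hence $\|A^{\circ m}\|_2\le\nu\mu^{m-1}$, and so $\|\Theta\|_2\le C\nu^2$. The same inequality gives $\|\Theta^{\circ m}\|_2\le\|\Theta\|_2^m$. The matrix $(e^{\Theta_{il}}-1)$ therefore has norm at most $e^{C\nu^2}$.

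It follows that the variance of $\sum_iy_ie^{Y_i}$ is at most $N\|y\|_{\max}^2e^{C\nu^2}$. Add the squared bias from (A.2) and use $N^2e^{-2cT}\lesssim N$. □

**Proof of Theorem 3.** We work on the events of Lemmas 1 and 3–6. Since $\psi_\kappa$ is even, the signs of the $v_j$ do not affect (5). By Lemma 3(b), $q\ge k$, $a_q\ge1/2$ and $|U_{q+1}|\lesssim N^{1/2}$. The function $\psi_\kappa$ is bounded by $CN^\kappa$ and has Lipschitz constant at most $CN^\kappa$. The constants below do not depend on $\kappa$.

*Step 1: replacing the estimated groups.* By Lemma 3(a), $m(i)=k$ for every $i\in G_k$. For $i\in G_m$ with $k<m\le q$, we have $m(i)=m$ unless $0<|b_{im}|\lesssim\delta_m$. Assumption 4 bounds the number of exceptions by $Cn_m\delta_m^\gamma\lesssim n_{k+1}\lambda^\gamma+N^{1/2}$. The sum in (5) is therefore

$$\sum_{m=k}^q\sum_{i\in G_m}\psi_\kappa(\omega\hat w_m'\tilde x_{(i)})+O\big(N^\kappa(N^{1/2}+n_{k+1}\lambda^\gamma)\big). \tag{A.3}$$

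*Step 2: removing the errors.* Fix $m$. If $n_m^{-1/2}\le\lambda$, let $w=\hat w_m$. Otherwise, let $w$ be the vector nearest to $w_m^0$ that satisfies $w'\tilde f_{(j)}=\hat w_m'\tilde f_{(j)}$ for all $j\le m$. In both cases Lemma 5 gives

$$\|w-w_m^0\|_2\lesssim\lambda T^{-1/2}. \tag{A.4}$$

The second case occurs only if $m>k$, because $a_k>\tau$. In that case $|G_m|\lesssim n_m$ and $\|\hat w_m-w\|_2\lesssim(n_mT)^{-1/2}$. Moreover, $(\hat w_m-w)'\tilde x_{(i)}=(\hat w_m-w)'\tilde e_{(i)}$ for $i\in G_m$. Thus

$$\sum_{i\in G_m}\omega|(\hat w_m-w)'\tilde x_{(i)}|\le\omega|G_m|^{1/2}\|E\|_2\|\hat w_m-w\|_2\lesssim(NL)^{1/2}.$$

Replacing $\hat w_m$ by $w$ in (A.3) therefore costs $O(N^\kappa(NL)^{1/2})$.

Lemma 1(a) gives $\|\tilde x_{(i)}\|_2\lesssim T^{1/2}$. By (A.1), (A.4) and Lemma 5(b),

$$|\operatorname{Im}\omega w'\tilde x_{(i)}|\le C\omega\lambda=C\kappa^2L\qquad(i\in G_m).$$

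For small $\kappa$ the clipping is inactive. Lemma 6 now yields

$$\sum_{i\in G_m}\psi_\kappa(\omega w'\tilde x_{(i)})=\sum_{i\in G_m}\psi(z_i)+O(N^{1/2+C\kappa^2}),\qquad z_i=\omega w'\tilde F\beta_i .$$

*Step 3: counting.* By Lemma 5(c),

$$z_i=\omega b_{ik}(1+O(\lambda))+O(LN^{-c_0}).$$

The moment conditions on $\chi$ give $|\psi(z)-1|\lesssim|z|^J$ for $|z|\le1$. Take $J>1/c_0$. Then $\psi(z_i)=1+O(1/N)$ whenever $b_{ik}=0$.

For the other indices, integration by parts gives $|\psi(z)|\le C(p)e^{|\operatorname{Im}z|}(1+|z|)^{-p}$ for every $p>0$. Also $|\operatorname{Im}z_i|\lesssim1+L|b_{ik}|$. If $|b_{ik}|>1/L$, then $|\psi(z_i)|\le C(p)N^C(\omega/L)^{-p}\le1/N$ for large $p$. The remaining nonzero loadings contribute at most a constant times

$$\sum_{i:\,b_{ik}\ne0}(1+\omega|b_{ik}|)^{-\gamma-1}\lesssim\sum_{j\ge0}2^{-j(\gamma+1)}n_k(2^j/\omega)^\gamma\lesssim n_k\omega^{-\gamma},$$

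by Assumption 4. The number of zero loadings in $G_k\cup\dots\cup G_q$ is $N-N_k+O(N^{1/2})$. Combining the three steps,

$$|\tilde N_k-N_k|\lesssim n_k\omega^{-\gamma}+N^\kappa\{(NL)^{1/2}+n_{k+1}\lambda^\gamma\}+N^{1/2+C\kappa^2}.$$

We have $a_k-\gamma\tau/2>1/2$, and $n_{k+1}/n_k$ is polynomially small. Hence the first term dominates for a sufficiently small fixed $\kappa$. Taking logarithms completes the proof. □

**Proof of Corollary 2.** Combine Theorems 1–3 with $\rho_k^+\le L^\gamma\rho_k^-$. □

**Proof of Proposition 1.** (a) Use the second prior of Case 2 in the proof of Theorem 1, and reveal $F$. Since $p\le\lambda^\gamma$, we have $pN^{2c^2}\to0$ for small $c$. Let $\varphi_0$ and $\varphi_1$ be the densities of the sufficient statistic when $y_i=0$ and $y_i=u$. On the event $\|f_{(k)}\|_2^2\le2T$, the Bayes error in classifying one index is

$$\int\min\{(1-p)\varphi_0,\,p\varphi_1\}\ge p\int\varphi_11\{\varphi_1/\varphi_0\le1/(2p)\}\ge p(1-2pN^{2c^2}),$$

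by Markov's inequality. The Bayes risk is thus at least of order $Np\asymp n_k\lambda^\gamma$. Inadmissible vectors have prior probability at most $e^{-cNp}$ and contribute $o(1)$ to this risk.

(b) Take serially independent standard normal factors and errors. Let $\theta=cT^{-1/2}$ and $m=\lfloor n_2\theta^\gamma\rfloor$. Let $b_1$ equal $2$ on $2\lceil n_2/4\rceil+m$ series. Among these, let $b_2$ take each of the values $1$ and $-1$ exactly $\lceil n_2/4\rceil$ times. All other loadings are zero.

The second model has the orthogonal loading vectors $b_1-\theta(s_1^2/s_2^2)b_2$ and $b_2+\theta b_1$. Both models belong to $\mathcal P$, and their values of $N_2$ differ by $m$. The second has the same law as the first with the factor covariance changed to $I_2+O(\theta)$. The Kullback–Leibler divergence is therefore $O(T\theta^2)$. For small $c$ the total variation distance is at most $1/2$, which proves the claim. □

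## B Related Lemmas and their Proofs

**Lemma 3.** *Suppose that Assumptions 1–4 hold, and let $b_k^S$ be $b_k$ with its entries outside $S_k$ set to zero. For suitable $C_1,\dots,C_r$ and suitable signs of the $v_k$, the following hold on the event of Lemma 1.*

*(a) $S_k\subset U_k$, and $|b_{ik}|\lesssim\delta_k$ for $i\notin S_k$. Moreover, $|\operatorname{supp}(b_k)\setminus S_k|\lesssim n_k\delta_k$ and $\|b_k-b_k^S\|_1\lesssim n_k\delta_k^2$.*

*(b) $\hat s_k^2=s_k^2(1+O(\eta_k))$, $\|v_k-b_k^S/s_k^2\|_2\lesssim\eta_kn_k^{-1/2}$ and $\|v_k-b_k/s_k^2\|_1\lesssim\eta_k$. In particular, $b_j'v_k=1\{j=k\}+O(\eta_k)$ for all $j$.*

*(c) $\hat b_k=b_k+g_k+d_k$ with $\|g_k\|_2\lesssim n_k^{-1/2}$ and $\|d_k\|_{\max}\lesssim\lambda$.*

*Proof.* We use induction on $k$, with the hypothesis that

$$M_k=\sum_{j\ge k}b_jb_j'+R+\Delta,\qquad\|R\|_2\le C_k,\quad\|\Delta\|_{\max}\le C_k\lambda, \tag{B.1}$$

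for symmetric $R$ and $\Delta$. Lemma 1(a) gives (B.1) for $k=1$, with $R=\Sigma_e$.

(a) If $i\notin U_k$, then $(|(M_k)_{ij}|-C_k\lambda)_+\le|R_{ij}|$ for every $j$, so $i\notin S_k$. If $i\notin S_k$, row $i$ of $M_k$ is a vector of norm at most $C_k$ plus a vector with entries bounded by $C_k\lambda$. Multiplying row $i$ of (B.1) by $b_k$ then gives

$$|b_{ik}|s_k^2\le2C_k(s_k+\lambda\|b_k\|_1).$$

Hence $|b_{ik}|\lesssim\delta_k$. The other claims follow from Assumption 4 and $\gamma\ge1$.

(b) By (a) and orthogonality,

$$b_j'b_k^S=s_k^21\{j=k\}+O(n_k\delta_k^2)\qquad\text{for all }j. \tag{B.2}$$

Let $u=b_k^S/\|b_k^S\|_2$, and let $A$ be the restriction of $\sum_{j>k}b_jb_j'$ to $S_k\times S_k$. Then $\|A\|_2\le s_{k+1}^2$, where $s_{r+1}=0$, and (B.2) gives $\|Au\|_2\lesssim n_k\eta_k$. Since $|S_k|\lesssim n_k$, the restriction of $R+\Delta$ has norm $O(n_k\eta_k)$. The restriction of $M_k$ is therefore within $O(n_k\eta_k)$ of

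$$b_k^Sb_k^{S\prime}+(I_N-uu')A(I_N-uu').$$

This matrix has leading eigenpair $(\|b_k^S\|_2^2,u)$, with a gap of order $n_k$. By the Weyl and Davis–Kahan inequalities, a symmetric perturbation moves the leading eigenvalue by at most its norm. It moves the unit eigenvector, up to sign, by at most a constant times its norm divided by the gap. This proves the first two bounds. The $\ell_1$ bound follows from (a) and $|S_k|\lesssim n_k$.

(c) We have $\hat b_k=\sum_{j\ge k}b_j(b_j'v_k)+Rv_k+\Delta v_k$. Assign $Rv_k$ and the terms $O(1/n_k)b_j$ to $g_k$. Assign $\Delta v_k$ and the terms $O(\lambda)b_j$ to $d_k$.

Finally, $(b_k+g_k)(b_k+g_k)'-b_kb_k'$ has bounded spectral norm, while $\hat b_k\hat b_k'-(b_k+g_k)(b_k+g_k)'$ has entries $O(\lambda)$. This gives (B.1) for $k+1$, with a larger constant $C_{k+1}$. □

**Lemma 4.** *Under the conditions of Theorem 3, w.h.p. $b_l'v_j$ is negligible for all $l\ne j$ whenever $a_j\ge1/2$.*

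*Proof.* If $l>j$, then (B.2) and Lemma 3(b) give $|b_l'v_j|\lesssim\delta_j^2+\lambda(n_l/n_j)^{1/2}$, which is negligible. For $l<j$ we use induction on $j$.

Let $y$ be $b_l/n_j$ restricted to $S_j$. Since $v_j$ is an eigenvector of the restriction of $M_j$,

$$y'M_jv_j=(\hat s_j^2/n_j)\,b_l'v_j. \tag{B.3}$$

It suffices to show that the left side is negligible.

Call a vector $z$ *regular* if $B'z$ is bounded and both $\|Ez\|_2^2/T$ and $F'Ez/T$ are negligible. We first check that $y,v_1,\dots,v_j$ are regular. Lemma 1(b) gives $\|Ez\|_2^2/T\lesssim\delta_j^2$ for each of them. Each is also within $O(N^{-c})$, in $\ell_1$-norm, of a deterministic vector of Euclidean norm $O(N^{-1/4})$. For $v_p$ this vector is $b_p/s_p^2$. For $y$ it is $b_l/n_j$ restricted to $\operatorname{supp}(b_j)$, because $|S_j\triangle\operatorname{supp}(b_j)|\lesssim n_j\delta_j+n_{j+1}$. Lemma 1(a) and (c) then show that $F'Ez/T$ is negligible.

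Bounded linear combinations of regular vectors are regular. For regular $z$ and $z_1$,

$$z'M_1z_1=(B'z)'(F'F/T)(B'z_1)+\text{a negligible term}. \tag{B.4}$$

Now put

$$z=y-\sum_{p<j}\frac{b_p'y}{b_p'v_p}\,v_p .$$

The first $j-1$ entries of $B'z$ are negligible by the induction hypothesis. So is the $j$th, because $b_j'y=O(\delta_j^2)$ by (B.2). The remaining entries are $O(N^{-c})$, because $|b_p'y|\lesssim n_p/n_j$ for $p>j$. For $p\le j$, the vector $(F'F/T)B'v_p$ is the $p$th unit vector plus $O(\lambda)$. By (B.4), $z'M_1v_p$ is negligible for all $p\le j$.

Let $V=(v_1,\dots,v_{j-1})$. Since $v_p'M_pv_p=1$, the recursion in Section 3.1 gives $M_j=X'(I_T-P)X/T$, where $P$ is the orthogonal projection onto the columns of $XV$. Hence $M_jV=0$, and

$$y'M_jv_j=z'M_jv_j=z'M_1v_j-z'M_1V(V'M_1V)^{-1}V'M_1v_j .$$

By (B.4), $V'M_1V=I_{j-1}+O(\lambda)$ and $V'M_1v_j=O(\lambda)$. The right side is therefore negligible. □

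**Lemma 5.** *Under the conditions of Theorem 3, the following hold w.h.p. for every $m\ge k$ with $a_m\ge1/2$.*

*(a) The singular values of $\tilde F$ are of order $T^{1/2}$, $\|w_m^0\|_2\lesssim T^{-1/2}$ and $\|w_m^0\|_{\max}\lesssim L^{3/2}/T$.*

*(b) $\|w_m^{0\prime}\tilde E\|_{\max}\lesssim\lambda$ and $\|\hat w_m-w_m^0\|_2\lesssim\delta_mT^{-1/2}$.*

*(c) $\hat w_m'\tilde f_{(k)}=1+O(\lambda)$, and $\hat w_m'\tilde f_{(j)}$ is negligible for $j\le m$, $j\ne k$.*

*Proof.* (a) The Hermitian covariance matrix of $\tilde f_t$ is $(2\pi)^{-1}\int H^2\Psi\bar\Psi'\,d\theta$. By (3) and Assumption 1, its eigenvalues are bounded above and away from zero. The Hanson–Wright inequality puts its sample version within $O(\lambda)$ of it.

Let $\tilde F_m$ consist of the first $m$ columns of $\tilde F$. Then $w_m^0$ is the $k$th column of $\overline{\tilde F_m}(\tilde F_m'\overline{\tilde F_m})^{-1}$. The bounds follow because $\|\tilde F\|_{\max}\lesssim L\|F\|_{\max}\lesssim L^{3/2}$.

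(b) Conditioning on $F$, as in Lemma 1, gives the first bound. It also gives $|w_m^{0\prime}\tilde Eb_j|\lesssim\lambda s_j$ for all $j$. For $j\le m$, Lemmas 1(b) and 3(b) give

$$\|\tilde Ev_j\|_2\lesssim T^{1/2}\delta_m,\qquad\|\tilde Xv_j-\tilde f_{(j)}\|_2\lesssim T^{1/2}\delta_m.$$

The minimum-norm solution is a Lipschitz function of the design matrix when its singular values are bounded above and away from zero. After scaling by $T^{1/2}$, this proves the second bound.

(c) For $j\le m$, decompose

$$\hat w_m'\tilde Ev_j=w_m^{0\prime}\tilde Eb_j/s_j^2+w_m^{0\prime}\tilde E(v_j-b_j/s_j^2)+(\hat w_m-w_m^0)'\tilde Ev_j .$$

This is $O(\lambda n_j^{-1/2}+\lambda^2+\delta_m^2)$, which is negligible. Equation (4) reads

$$1\{j=k\}=\sum_{l=1}^r(\hat w_m'\tilde f_{(l)})(b_l'v_j)+\hat w_m'\tilde Ev_j.$$

Each $\hat w_m'\tilde f_{(l)}$ is bounded, so the terms with $l\ne j$ are negligible by Lemma 4. Since $b_j'v_j=1+O(\lambda)$, the claim follows. □

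**Lemma 6.** *Under the conditions of Lemma 5, define*

$$Z(w)=\sum_{i\in G_m}\big\{\psi(\omega w'\tilde x_{(i)})-\psi(\omega w'\tilde F\beta_i)\big\}.$$

*For every $C'>0$ there is a constant $C$, not depending on $\kappa$, such that w.h.p.*

$$\sup_{\|\xi\|_2\le C'\lambda T^{-1/2}}|Z(w_m^0+\xi)|\le N^{1/2+C\kappa^2}.$$

*Proof.* Let $\sigma=1/(\kappa T)$, and let $g$ be an independent standard complex Gaussian vector in $\mathbb C^{T-2D}$. The function $Z$ is entire and of exponential type. Write $Z(w_m^0+\xi)=\sum_\nu c_\nu\xi^\nu$ in multi-index notation. Orthogonality of the monomials gives

$$\mathbb E_g|Z(w_m^0+\sigma g)|^2=\sum_\nu|c_\nu|^2\sigma^{2|\nu|}\nu!\,.$$

The Cauchy–Schwarz inequality then yields Bargmann's (1961) bound

$$|Z(w_m^0+\xi)|^2\le e^{\|\xi\|_2^2/\sigma^2}\,\mathbb E_g|Z(w_m^0+\sigma g)|^2. \tag{B.5}$$

On the stated ball, the exponential factor is at most $N^{C'^2\kappa^2}$. The other factor does not depend on $\xi$, so it remains to bound its expectation.

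Condition on $g$ and on a value of $F$ satisfying Lemma 5(a), and put $w=w_m^0+\sigma g$. Then

$$Z(w)=\int\sum_{i\in G_m}y_i(s)\big(e^{\mathrm is\omega w'\tilde e_{(i)}}-1\big)\chi(s)\,ds,\qquad y_i(s)=e^{\mathrm is\omega w'\tilde F\beta_i}.$$

By (A.1), $|y_i(s)|\le\exp(C\omega\sigma\|\tilde F'g\|_2)$. Since $E$ is independent of $(F,g)$, Lemma 2 gives

$$\mathbb E\big(|Z(w)|^2\mid F,g\big)\lesssim e^{C\omega\sigma\|\tilde F'g\|_2}\cdot e^{C\kappa^4L+C\omega^2\sigma^2\|g\|_2^2}\cdot\big\{N+N^2(L\omega\|w\|_{\max})^{2J-4}\big\}.$$

We bound the $L^3$-norm of each factor with respect to $g$, using $\omega^2\sigma^2=\kappa^2L/T$.

- The vector $\omega\sigma\tilde F'g$ is Gaussian, with dimension $r$ and covariance $O(\kappa^2L)$. The first factor has norm $O(N^{C\kappa^2})$.
- The second factor has norm at most $N^{C\kappa^4}(1-3C\kappa^2L/T)^{-T/3}$. This is at most $N^{C\kappa^2}$ after increasing $C$.
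- By Lemma 5(a), $L\omega\|w\|_{\max}$ has $L^p$-norm $O(L^3T^{-1/2})$ for each fixed $p$. Since $\tau(J-2)>1$, the third factor has norm $O(N)$.

Hölder's inequality gives $\mathbb E(|Z(w)|^2\mid F)\lesssim N^{1+C\kappa^2}$. Markov's inequality and (B.5) complete the proof, after a further increase of $C$. □
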